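\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\sP}{\mathsf P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\OPT}{\mathsf{OPT}}

\begin{document}

\title{A Parisi formula for the ultrametric trees hidden in even mixed $p$-spin Ising glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baviera and Virasoro predicted that saddle points of the Parisi functional with a decreasing order parameter describe real replicas constrained to form an ultrametric tree. We prove their free energy prediction for Ising mixed $p$-spin glasses with no external field and finitely many even interactions, not all quadratic.

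For arbitrary tree levels and any temperature, we compute the free energy per replica in the limit of large branching. It is the minimum of the scalar Parisi functional over order parameters that may drop, and carry a signed point mass, at each level. When the levels are stationary the point masses vanish and the drops have finite ratios. The formula is then exact for every finite tree whose branching numbers are at least these ratios.

At zero temperature this gives the exact threshold for ultrametric overlap gaps with $K$ levels: it is the minimum of the Parisi functional over order parameters with at most $K$ drops. These thresholds go from the ground state energy down to the algorithmic threshold, and they decrease strictly unless those two energies coincide.
\end{abstract}

\section{Introduction}

In 2015 Baviera and Virasoro \cite{BV} described a way to examine the parts of a random energy landscape that the Gibbs measure ignores. One takes $R_1\cdots R_K$ copies of the system and forces their overlaps to be those of the leaves of a tree with levels $q_1<\dots<q_K$. Their replica computation was done for the spherical $p$-spin model, but it led to a prediction for general systems. If the levels are stationary and the $R_l$ exceed certain critical values, the free energy per copy should equal the \emph{unconstrained} Parisi functional at a saddle point whose order parameter need not be increasing. Such saddle points had been found by Kurchan, Parisi and Virasoro \cite{KPV}. In this reading they encode a hierarchy of clusters hidden from equilibrium, as can happen in Derrida's Generalised Random Energy Model \cite{De}.

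Non-monotone order parameters have since become important for another reason. El Alaoui, Montanari and Sellke \cite{EMS} introduced the infimum $\ALG$ of the zero temperature functional over all of them in their study of message passing algorithms. Huang and Sellke \cite{HS} proved that Lipschitz algorithms cannot exceed $\ALG$. Their proof bounds the energy of a tree of replicas from above and lets the depth of the tree grow. For spherical models they also showed that unbounded depth is needed in general.

This leaves open the value of a \emph{given} tree on the hypercube. Panchenko's formula for vector spins \cite{Pa} expresses it through matrix valued paths, but does not tell us when the scalar ansatz of \cite{BV} is optimal. On the sphere, rotation invariance decouples the levels of a widely branching tree \cite{Su,HS}. On the hypercube they interact through the law of the local magnetisations. The generalised TAP theory of Chen, Panchenko and Subag \cite{CPS} computes the contribution of the last level given that law. Overlap gaps are known to occur in Ising models \cite{CGPR}, and sharp thresholds are known for large $p$ \cite{Ki}. We know of no earlier scalar formula for such thresholds in a general fixed model.

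We solve the problem for large branching at arbitrary levels, and for finite branching above the critical values at stationary levels. Stationarity, which \cite{BV} imposed to simplify the computation, removes a set of Lagrange multipliers, and this is what makes a finite number of replicas sufficient. Minimising over the levels then gives a sequence of Parisi formulas, one for each depth, which starts at the ground state energy and converges to $\ALG$. Below the critical branching numbers we obtain only bounds.

Section 2 defines the constrained system and states the results. Section 3 solves the variational problem and proves the two bounds. Section 4 treats the saddle point equations for the levels and their meaning for overlap gaps. Section 5 lists what remains open.

\section{The setting: real replicas on the leaves of a tree}

\subsection{The constrained free energy}

For $x,y\in\mathbb R^N$ put $x\cdot y=N^{-1}\sum_i x_iy_i$ and $\|x\|^2=x\cdot x$. Let $H$ be the centred Gaussian polynomial with
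\[
\E H(x)H(y)=N\xi(x\cdot y),\qquad \xi(t)=\sum_p\alpha_p^2t^p .
\]
\emph{Throughout, the sum is finite, runs over even $p\ge2$, and has a nonzero term with $p\ge4$.} In the excluded Sherrington--Kirkpatrick case the support of the ordinary Parisi measure has no gaps \cite{Lo,Ch}. We maximise $H$, so deep states have high energy. We often use the standard fact that, with probability at least $1-e^{-N}$,
\begin{equation}\label{lip}
|H(x)-H(y)|\le CN\|x-y\|\qquad\text{for all }\|x\|,\|y\|\le4 .
\end{equation}

Fix $Q=\{q_1<\dots<q_K\}\subset(0,1)$ and write $q_0=0$,  $q_{K+1}=1$, $I_l=[q_l,q_{l+1})$. Given positive integers $R=(R_1,\dots,R_K)$, the replicas are labelled by the $n=R_1\cdots R_K$ words $u=(u_1,\dots,u_K)$ with $1\le u_l\le R_l$. Let $\ell(u,v)$ be the first position at which $u$ and $v$ differ, with $\ell(u,u)=K+1$. Let $\mathcal C_\epsilon$ be the set of families $(\sigma^u)$ in $\{\pm1\}^N$ such that
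\[
|\sigma^u\cdot\sigma^v-q_{\ell(u,v)}|\le\epsilon\qquad\text{for all }u,v .
\]
The free energy per replica is
\[
F(Q,R)=\lim_{\epsilon\to0}\lim_{N\to\infty}\frac1{\beta nN}\,
\E\log\sum_{\mathcal C_\epsilon}\exp\Big(\beta\sum_uH(\sigma^u)\Big),
\qquad 0<\beta\le\infty .
\]
For $\beta=\infty$ this means the largest average energy of the leaves. We prove upper bounds for the limit superior in $N$ and lower bounds for the limit inferior, so either may be used in the definition.

\subsection{Order parameters that may decrease}

Let $\cU(Q)$ be the set of right continuous integrable functions $\gamma:[0,1)\to[0,\infty)$ that are nondecreasing \emph{on each $I_l$} and at most $\beta$ on $I_K$. To $\gamma\in\cU(Q)$ and $c\in\mathbb R^K$ we associate the signed measure
\[
\nu=\xi''(t)\gamma(t)\,dt+\sum_{l=1}^Kc_l\,\delta_{q_l}.
\]
Define $\Phi$ backwards from $\Phi(1,x)=\beta^{-1}\log2\cosh\beta x$, read as $|x|$ if $\beta=\infty$. On each $I_l$ it solves the Parisi equation
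\begin{equation}\label{pde}
\partial_t\Phi+\tfrac12\xi''(t)\big(\Phi_{xx}+\gamma(t)\Phi_x^2\big)=0,
\end{equation}
and at the levels it jumps according to
\begin{equation}\label{jump}
\Phi(q_l-,x)=\operatorname*{ext}_{|w|\le1}\Big[\Phi(q_l,x+c_lw)-\frac{c_l}2w^2\Big].
\end{equation}
Here ext is a maximum if $c_l\ge0$ and a minimum if $c_l<0$. Set
\[
\cP(\gamma,c)=\cP(\nu)=\Phi(0,0)-\frac12\int t\,\nu(dt),\qquad
\sP(Q)=\inf_{\gamma\in\cU(Q),\ c\in\mathbb R^K}\cP(\gamma,c).
\]
For $c=0$ there is no jump and $\cP(\gamma,0)$ is the usual Parisi functional. In particular $\sP(\emptyset)$ is the equilibrium free energy \cite{Ta,AC2}.

\begin{theorem}\label{T1}
For every $Q$ and every $0<\beta\le\infty$ the infimum $\sP(Q)$ is attained. We have $F(Q,R)\ge\sP(Q)$ for all $R$, and
\[
F(Q,R)\longrightarrow\sP(Q)\qquad\text{as }\min_lR_l\to\infty .
\]
\end{theorem}

Call $Q$ \emph{stationary} if the partial derivatives $\partial\sP/\partial q_l$ exist and vanish at $Q$. The next statement is the prediction of \cite{BV}.

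\begin{theorem}\label{T2}
Let $0<\beta\le\infty$. Every local minimum of $\sP$ is stationary. If $Q$ is stationary and $(\gamma,c)$ attains $\sP(Q)$, then $c=0$, the ratios $R_l^c=\gamma(q_l-)/\gamma(q_l)$ are finite, and
\[
F(Q,R)=\cP(\gamma,0)\qquad\text{whenever }R_l\ge R_l^c\text{ for all }l .
\]
\end{theorem}

For $\beta=\infty$ put $\OPT=\sP(\emptyset)$. Let $\ALG$ be the infimum of $\cP(\gamma,0)$ over all nonnegative step functions; by continuity this is the constant of \cite{EMS,HS}. Define
\[
E_K=\inf\big\{\cP(\gamma,0):\ \gamma\in\cU(Q),\ |Q|\le K\big\},
\]
the infimum over order parameters with at most $K$ drops.

A \emph{pattern of depth $K$} is a finite symmetric matrix $O$ with entries in $[0,1]$ and unit diagonal, which satisfies $O_{uw}\ge\min(O_{uv},O_{vw})$ and has at most $K$ distinct entries in $(0,1)$. It \emph{occurs at energy $E$} if, for each $\epsilon>0$, with probability tending to one there are $\sigma^u\in\{\pm1\}^N$ with $H(\sigma^u)\ge NE$ and $|\sigma^u\cdot\sigma^v-O_{uv}|\le\epsilon$ for all $u,v$. It is \emph{forbidden} if, for some $\epsilon>0$, this event has exponentially small probability.

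\begin{theorem}\label{T3}
Let $\beta=\infty$ and $K\ge0$.
\begin{enumerate}
\item[(i)] The infimum $E_K$ is attained and equals $\min_{|Q|\le K}\sP(Q)$.
\item[(ii)] Every pattern of depth $K$ occurs at every energy $E<E_K$. There is a single pattern of depth $K$ that is forbidden at every $E>E_K$.
\item[(iii)] $E_0=\OPT$ and $E_K\downarrow\ALG$. If $\ALG<\OPT$, which holds whenever $\xi''(0)=0$, then $E_{K+1}<E_K$ for every $K$.
\end{enumerate}
\end{theorem}

Thus the threshold of the symmetric $m$-replica overlap gap property is exactly $E_1$ for all large $m$. For pure even $p\ge4$ there are saddle points with any prescribed number of true drops, and no bounded depth reaches $\ALG$.

\section{Calculations for the Ising mixed $p$-spin glass}

\subsection{The variational problem}

We use standard properties of \eqref{pde} \cite{AC1,EMS}. For general convex Lipschitz final data see \cite[Lemma 3.3]{Ch}, after the change of clock $\tau=\xi'(t)$. The functions $\Phi(t,\cdot)$ and $\Phi(q_l-,\cdot)$ are even, convex, 1-Lipschitz, and at bounded distance from $|x|$. For $t$ in a compact subset of $I_l$, all $x$-derivatives of $\Phi$ are bounded and continuous, and $\Phi_{xx}>0$. These bounds persist under small uniform changes of the final datum. Note that $\Phi(q_l-,\cdot)$ may have corners when $c_l>0$.

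Let $B$ be a Brownian motion and $W_t=\int_0^t\sqrt{\xi''}\,dB$. Define
\[
X_t=W_t+\int_{[0,t]}M_s\,\nu(ds),\qquad M_t=\Phi_x(t,X_t).
\]
At an atom, $M_{q_l}$ is taken to be the optimiser in \eqref{jump} at $x=X_{q_l-}$.

This optimiser is almost surely unique. Indeed, $X_t$ has a density for $t$ inside $I_{l-1}$. For fixed later noise the map $X_t\mapsto X_{q_l-}$ is strictly increasing, because the drift is nondecreasing in $x$. So $X_{q_l-}$ has no atoms and avoids the corners, and the optimiser is the derivative of $\Phi(q_l-,\cdot)$ there. By convexity it is also $\lim_{t\uparrow q_l}M_t$. Hence $M$ is a continuous martingale with $M_0=0$.

Put $A_t=\Phi_{xx}(t,X_t)$, $\Gamma(t)=\E M_t^2$ and $\chi(t)=\E A_t$. On each $I_l$, It\^o's formula gives $dM=A\,dW$ and, almost everywhere,
\begin{equation}\label{ito}
\Gamma'=\xi''\,\E A^2,\qquad \chi'=-\gamma\Gamma',\qquad
\Gamma''=\xi'''\,\E A^2+(\xi'')^2\,\E[\Phi_{xxx}^2-2\gamma A^3].
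\end{equation}

The next lemma extends the representations of Auffinger--Chen \cite{AC1} and Mourrat \cite{Mo} to signed atoms. Let $S(w)$ be the entropy of a spin with mean $w$.

\begin{lemma}\label{mart}
Let $m_t$ be a $[-1,1]$-valued martingale in a filtration for which $B$ is Brownian. Then
\begin{equation}\label{rep}
\cP(\nu)\ge\E\big[m_1W_1+\beta^{-1}S(m_1)\big]+\frac12\int(\E m_t^2-t)\,\nu(dt),
\end{equation}
with equality for $m=M$.
\end{lemma}

\begin{proof}
Let $Y_t=W_t+\int_{[0,t]}w\,d\nu$. Here $w=m$, except that at a negative atom $w$ is the minimiser in \eqref{jump} at $x=Y_{q_l-}$. By \eqref{pde} and \eqref{jump}, $\Phi(t,Y_t)-\frac12\int_{[0,t]}w^2d\nu$ is a supermartingale. Since $\Phi(1,x)\ge m_1x+\beta^{-1}S(m_1)$,
\[
\Phi(0,0)\ge\E\big[m_1W_1+\beta^{-1}S(m_1)\big]+\frac12\int\E\big[m_t^2-(m_t-w_t)^2\big]\,\nu(dt).
\]
The term $-(m_t-w_t)^2$ lives on the negative atoms, so its contribution is nonnegative. For $m=M$ all steps are equalities.
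\end{proof}

The same representation holds from any starting point $(t,x)$. So changing $\nu$ changes $\Phi$ uniformly by at most half the total variation of the change.

We also need a stability property. Suppose that $\tilde\nu\to\nu$ in total variation and $\tilde\Phi\to\Phi$ uniformly, with each $\tilde\Phi(t,\cdot)$ convex and 1-Lipschitz. Let $\tilde X=W+\int\tilde w\,d\tilde\nu$, where $\tilde w_t$ is a subgradient at $\tilde X_{t-}$ of either $\tilde\Phi(t-,\cdot)$ or $\Phi(t-,\cdot)$. Then
\begin{equation}\label{stab}
(\tilde X_t,\tilde w_t)\to(X_t,M_t)\quad\text{almost surely, for each }t .
\end{equation}
On compact subsets of $I_l$ the subgradients converge uniformly by convexity, and Gronwall's lemma applies. The drift accumulated close to $q_{l+1}$ is uniformly small. The convergence passes through $q_{l+1}$ because $X_{q_{l+1}-}$ avoids the corners.

Write $d\gamma_l$ for the Stieltjes measure of $\gamma$ on $I_l$, including an atom of mass $\gamma(q_l)$ at $q_l$. Let
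\[
G_l(t)=\int_t^{q_{l+1}}\xi''(s)\big(\Gamma(s)-s\big)\,ds,\qquad q_l\le t\le q_{l+1}.
\]
Call $I_l$ \emph{free} if $l<K$ or $\beta=\infty$, so that no upper bound is imposed on $\gamma$ there.

\begin{proposition}\label{kkt}
The infimum $\sP(Q)$ is attained. Every minimiser has the following properties for $0\le l\le K$.
\begin{enumerate}
\item[(a)] $\Gamma(q_l)=q_l$. Each point $t$ of the support of $d\gamma_l$ in $I_l$ minimises $G_l$ and satisfies $\Gamma(t)=t$.
\item[(b)] If $I_l$ is free, then $\min G_l=0$ and, for all $s\in I_l$,
\begin{equation}\label{star}
\chi(s)+\gamma(s)\big(\Gamma(s)-s\big)-\int_s^{q_{l+1}}\gamma(t)\,dt=\chi(q_{l+1}-).
\end{equation}
\item[(c)] The point $q_l$ lies in the support of $d\gamma_l$, and $\xi''(q_l)\E A_{q_l}^2\le1$. If $l\ge1$, then $\gamma(q_l)>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Properties (a) and (b).} Let $\nu$ be a minimiser and let $\nu'$ be admissible. Test \eqref{rep} for $\nu$ with the optimal martingale of $\nu+\epsilon(\nu'-\nu)$, and let $\epsilon\downarrow0$ using \eqref{stab}. This gives $\int(\Gamma-t)\,d(\nu'-\nu)\ge0$. Moreover
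\begin{equation}\label{fub}
\int(\Gamma-t)\,d\nu'=\sum_{l=0}^K\int G_l\,d\gamma'_l+\sum_{l=1}^Kc'_l\big(\Gamma(q_l)-q_l\big).
\end{equation}
Varying $c_l$ gives $\Gamma(q_l)=q_l$. Moving or deleting mass of $d\gamma_l$ shows that its support consists of minimum points of $G_l$. At an interior minimum point, $\Gamma(t)=t$. This proves (a).

On a free interval we may also add mass, so $G_l\ge0=G_l(q_{l+1})$. On such an interval $\Gamma(q_{l+1})=q_{l+1}$, since $\Gamma(1)=1$ when $\beta=\infty$. Now integrate $\gamma\,d(\Gamma-t)$ by parts from $s$ to $q_{l+1}$, approaching the endpoint along support points if $\gamma$ is unbounded. By (a) the result is $-\gamma(s)(\Gamma(s)-s)$. Since $\gamma\,d\Gamma=-d\chi$, this is \eqref{star}.

\emph{Existence.} Any nondecreasing $g:[0,1]\to[0,1]$ is the second moment of a martingale independent of $B$: take a random sign times $1\{U\le g(t)\}$ with $U$ uniform. So \eqref{rep} gives $2\cP(\nu)\ge\int(g-t)\,d\nu$. Take $g=q_{l+1}$ on each $(q_l,q_{l+1}]$, and then shift one of these values slightly up or down. We find that an upper bound on $\cP(\nu)$ bounds
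\begin{equation}\label{coer}
\int_{I_l}\xi''\gamma\,(q_{l+1}-t)\,dt\quad(l\le K),\qquad
\big|\nu((q_l,q_{l+1}])\big|\quad(l<K).
\end{equation}

Under the extra constraint $\gamma\le L$, a minimiser $\nu^L$ therefore exists by Helly's theorem, and $\cP(\nu^L)\to\sP(Q)$ as $L\to\infty$. The proofs of (a) and \eqref{star} did not involve adding mass, so they apply to $\nu^L$. Let $s$ be the midpoint of a free $I_l$. Then $\gamma^L(s)$ is bounded by \eqref{coer}. Also $\chi(s)^2(\xi'(s)-\xi'(q_l))\le1$, because $\chi$ decreases and $\Gamma'\ge\xi''\chi^2$. Hence \eqref{star} bounds $\int\gamma^L$, and then \eqref{coer} bounds $c^L$, uniformly in $L$.

Along a subsequence, $\nu^L$ converges weakly to an admissible $\nu$, plus possibly an atom at $1$ if $\beta=\infty$. Test \eqref{rep} for $\nu^L$ with the optimal martingale of $\nu$. Its function $\Gamma(t)-t$ is continuous, and vanishes at $1$ if $\beta=\infty$. So $\lim\cP(\nu^L)\ge\cP(\nu)$, and $\nu$ is a minimiser.

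\emph{Property (c).} Suppose that $\gamma$ vanishes on a maximal interval $[q_l,t_0)$ with $q_l<t_0\le q_{l+1}$. Then $t_0$ minimises $G_l$ and $\Gamma(t_0)\le t_0$. (If $t_0=q_{l+1}$, mass may be added, so $G_l\ge0$.) By \eqref{ito}, $\Gamma$ is strictly convex on $[q_l,t_0]$, so $\Gamma(t)<t$ inside. This gives $G_l(q_l)<G_l(t_0)$, a contradiction.

Thus $q_l$ is in the support and minimises $G_l$, which forces $\Gamma'(q_l+)\le1$. If $l\ge1$ and $\gamma(q_l)=0$, then $\Gamma''>0$ just to the right of $q_l$, since $\xi'''(q_l)>0$. But the support would accumulate at $q_l$, giving infinitely many solutions of $\Gamma(t)=t$ there. This is impossible.
\end{proof}

For a minimiser put $V_l=\int_{I_l}\xi''\chi\,dt$. By Lemma \ref{mart} and Proposition \ref{kkt},
\begin{equation}\label{value}
\sP(Q)=\sum_{l=0}^KV_l+\beta^{-1}\E S(M_1)+\frac12\int G_K\,d\gamma_K ,
\end{equation}
and the last two terms vanish if $\beta=\infty$.

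\subsection{The upper bound}

We use Guerra's bound \cite{Gu} in its form for coupled replicas and fractional moments \cite{Ta2,Pa}. The data are as follows.
\begin{itemize}
\item A convex polynomial $\xi_*$ with nonnegative coefficients and $\xi_*(0)=\xi_*'(0)=0$, and a Hamiltonian $H_*$ with covariance $N\xi_*(x\cdot y)$.
\item A Lipschitz path $\Pi(t)$, $0\le t\le T$, of $n\times n$ matrices with nondecreasing entries and $\Pi(0)=0$. We require $\xi_*'(\Pi(t))$, taken entrywise, to be the covariance of a Gaussian process $z(t)$ with independent increments.
\item Finite sets $\cA_i\subset[-2,2]^n$ and functions $\psi_i$ on them. A set $\mathcal S\subset\prod_i\cA_i$ of $n$-tuples whose overlap matrices are within $\epsilon$ of $\Pi(T)$.
\item A nondecreasing step function $\zeta$ with $0\le\lambda\le\zeta\le b<\infty$.
\end{itemize}
Let $\Psi_i$ be obtained from $b^{-1}\log\sum_{s\in\cA_i}\exp b\big(\sum_uz_u(T)s_u+\psi_i(s)\big)$ by applying $\zeta^{-1}\log\E\exp(\zeta\,\cdot)$ to the increments of $z$, backwards, one step of $\zeta$ at a time. Put
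$Y=b^{-1}\log\sum_{\mathcal S}\exp b\big(\sum_uH_*(\sigma^u)+\sum_i\psi_i(\sigma_i)\big)$. Then
\begin{equation}\label{guerra}
\frac1\lambda\log\E e^{\lambda Y}\le\sum_i\Psi_i-\frac N2\sum_{u,v}\int_0^T\zeta\,\Pi_{uv}\,d\xi_*'(\Pi_{uv})+Cbn^2\epsilon N .
\end{equation}
For $\lambda=0$ the left side is $\E Y$. For $\lambda>0$ the usual interpolation is run with independent copies of $H_*$ on the branches of an initial cascade level with parameter $\lambda/b$. The interpolation places no restriction on $\mathcal S$ or the $\psi_i$.

The case $c=0$ of the next proposition is due to Huang and Sellke \cite{HS}. It is the rigorous form of the reordering of the replica matrix in \cite{BV}.

\begin{proposition}\label{upper}
If $\gamma\in\cU(Q)$, $\gamma(q_l-)\le R_l\gamma(q_l)$ and $c_l\le0$ for all $l$, then
\[
F(Q,R)\le\cP(\gamma,c)+\sum_l\frac{|c_l|}{2R_l}.
\]
\end{proposition}

\begin{proof}
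Let $\kappa_l=R_{l+1}\cdots R_K$, and put $\zeta=\gamma/\kappa_l$ on $I_l$. The hypothesis says exactly that $\zeta$ is nondecreasing on $[0,1)$. By approximation we may assume that $\zeta$ is a step function and $\beta<\infty$. Apply \eqref{guerra} to $\mathcal C_\epsilon$ with $b=\beta$, $\lambda=0$, $\Pi(t)_{uv}=\min(t,q_{\ell(u,v)})$ and
\[
\psi(s)=\sum_{l=1}^K\frac{c_l}2\sum_{a=(u_1,\dots,u_{l-1})}\kappa_{l-1}\bar s_a^2 .
\]
Here $\bar s_a$ is the average spin of the $\kappa_{l-1}$ leaves below $a$. On $\mathcal C_\epsilon$ we have $\|\bar\sigma_a\|^2\le q_l+R_l^{-1}+\epsilon$, so
$\sum_i\psi(\sigma_i)\ge\frac{nN}2\sum_lc_l(q_l+R_l^{-1}+\epsilon)$.
The sum of integrals in \eqref{guerra} equals $n\int t\xi''\gamma\,dt$. It remains to show that $\Psi\le n\Phi(0,0)$.

During $I_l$ the field $z$ has identical increments within groups of $\kappa_l$ leaves, and independent increments in different groups. For each node $a$ use
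\[
\tfrac12c_l\bar s_a^2\le c_lw_a\bar s_a-\tfrac12c_lw_a^2 .
\]
This shifts the fields below $a$ by $c_lw_a$. Choose $w_a$ to be the minimiser in \eqref{jump} at the field of $a$ at time $q_l$, including earlier shifts. The recursion is monotone in its final datum, and it now factorises over groups. Since
\[
\zeta^{-1}\log\E e^{\zeta\kappa_l\Phi}=\kappa_l\,\gamma^{-1}\log\E e^{\gamma\Phi},
\]
each group contributes $\kappa_l\Phi(t,\cdot)$ during $I_l$. At $t=0$ we obtain $n\Phi(0,0)$.
\end{proof}

This gives the upper bound in Theorem \ref{T1}. Indeed, a positive atom $c_l$ can be removed by adding a constant to $\gamma$ on $[q_l-\delta,q_l)$ with the same $\nu$-mass. By Lemma \ref{mart} and the monotonicity of $\E m_t^2$, this raises $\cP$ by at most $c_l\delta/2$. At an arbitrarily small further cost we can bound $\gamma$ away from $0$ and $\infty$. Proposition \ref{upper} then applies for all large $R$.

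\subsection{The lower bound: one level of the tree}

Fix a minimiser and a free interval $I_l$. Write $q=q_l$, $q'=q_{l+1}$, $\Delta=q'-q$ and $V=V_l$, and let $\pi$ be the law of $(M_q,M_{q'})$. We write $d_2$ for the Wasserstein distance and $\operatorname{emp}$ for the empirical law of the coordinates.

\begin{proposition}\label{level}
There is a constant $C$ with the following property. For every $\delta>0$ and $k$, with probability tending to one: for all $m\in[-1,1]^N$ with $d_2(\operatorname{emp}(m),\operatorname{law}M_q)\le\delta$, and all $z^1,\dots,z^k$ of norm at most $2$, there is $m'\in[-1,1]^N$ such that
\begin{gather*}
d_2(\operatorname{emp}(m,m'),\pi)\le C\delta,\qquad \max_j|(m'-m)\cdot z^j|\le C\delta,\\
H(m')-H(m)\ge N(V-C\delta).
\end{gather*}
\end{proposition}

\begin{proof}
We first treat one deterministic centre. Choose $x\in\mathbb R^N$ with $\operatorname{emp}(x)\to\operatorname{law}X_q$ in $d_2$, and put $m_i=\Phi_x(q,x_i)$. Rescaling $x$ by $1+o(1)$, we may assume $\|m\|^2=q$. On the orthogonal complement of $m$, the process
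\[
H^m(v)=H(m+v)-H(m)-N\,\nabla H(m)\cdot v
\]
has covariance $N\xi_q(v\cdot v')$, where $\xi_q(r)=\xi(q+r)-\xi(q)-\xi'(q)r$ is convex. Let $\hat H$ be a Hamiltonian on all of $\mathbb R^N$ with this covariance. Let $\cT(\epsilon)$ be the set of $v$ with $m+v\in[-1,1]^N$ and $d_2(\operatorname{emp}(m,m+v),\pi)\le\epsilon$.

\medskip\noindent\emph{Step 1. For every $\epsilon>0$, $\liminf N^{-1}\E\max_{\cT(\epsilon)}\hat H\ge V$.}

Divide the sites into $D$ classes of equal size according to the rank of $m_i$, discarding fewer than $D$ sites. Let $a_i$ be the class of $i$. Let $a$ be the corresponding quantile label of $M_q$, with ties broken independently at random.

Let $\cA\subset[-2,2]$ be a grid of mesh $\rho$. Round $M_{q'}-M_q$ to $\cA$, and with probability $\rho^2$ replace the result by an independent uniform point of $\cA$. Call this $\hat v$. Let $\hat\pi$ be the law of $(a,\hat v)$, which has full support, and let $\hat\Delta=\E\hat v^2$. For large $D$ and small $\rho$, any $v\in\cA^N$ whose joint type with $(a_i)$ is close to $\hat\pi$ lies as close as we wish to $\cT(\epsilon)$. So it suffices to maximise over such $v$.

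For finite $b$ and any function $\psi(a,v)$, the Parisi formula with self-overlap correction \cite{CM,Ch2} states that
\begin{align}
f(\psi)&:=\lim_N\frac1{bN}\E\log\sum_{v\in\cA^N}\exp b\Big(\hat H(v)-\frac{bN}2\xi_q(\|v\|^2)+\sum_i\psi(a_i,v_i)\Big)\notag\\
&=\inf_{T,\zeta}\Big\{\frac1D\sum_a\Psi^a(0,0)+\frac12\int_0^T(b-\zeta(r))\,r\,\xi_q''(r)\,dr\Big\}.\label{cm}
\end{align}
Here $\zeta:[0,T]\to[0,b]$ is nondecreasing, and $\Psi^a$ solves \eqref{pde} with $(\xi_q,\zeta)$ and
\[
\Psi^a(T,z)=b^{-1}\log\sum_{v\in\cA}\exp b\big(zv-\tfrac b2\xi_q'(T)v^2+\psi(a,v)\big).
\]
To read this from the vector formula, group one site of each class into a spin in $\mathbb R^D$. The prior is a product measure, and the covariance is a convex function of the trace of the overlap. Hence only the trace of the matrix path enters.

The expression in braces is a cascade average of a log-partition function in which $\psi$ enters linearly. Its Hessian in $\psi$ is therefore bounded uniformly in $T,\zeta$. So $f$ is semiconcave as well as convex, and hence differentiable; this argument is borrowed from \cite{Ch2}. Since $\hat\pi$ has full support, $f(\psi)-\hat\pi(\psi)$ attains its minimum at some $\psi_*$, where $\nabla f(\psi_*)=\hat\pi$. By Gaussian concentration and Chebyshev's exponential inequality, the corresponding Gibbs measure concentrates on types close to $\hat\pi$. The normalised maximum over these types is thus asymptotically at least
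\begin{equation}\label{type}
f(\psi_*)-\hat\pi(\psi_*)+\tfrac b2\xi_q(\hat\Delta)-b^{-1}\log|\cA| .
\end{equation}

In \eqref{cm} we may assume $T\ge\max(\Delta,\hat\Delta)$, since extending $\zeta$ by the value $b$ changes nothing. Let $\hat v_r$ be the conditional mean of $\hat v$ given $a$ and $(B_t)_{t\le q+r}$ for $r<\Delta$, and let $\hat v_r=\hat v$ for $r\ge\Delta$. Use $\hat v_r$ as the control in the argument of Lemma \ref{mart}, and keep only the term $v=\hat v$ in the final datum. This shows that the first three terms of \eqref{type} sum to at least
\[
\E[\hat v\,(W_{q'}-W_q)]+\inf_{T,\zeta}\frac12\int_0^T\xi_q''(r)\Big[\zeta(r)(\E\hat v_r^2-r)+b(r-\hat\Delta)_+\Big]dr .
\]
The first term is $V+O(\rho)$. Beyond $\max(\Delta,\hat\Delta)$ the bracket equals $(b-\zeta)(r-\hat\Delta)\ge0$. For $r<\Delta$ we have $\E\hat v_r^2=\Gamma(q+r)-q+O(\rho)$. So the rest of the integral is at least $\int G_l(q+r)\,d\zeta(r)-Cb\rho$, and $G_l\ge0$ by Proposition \ref{kkt}(b). Taking $b=\rho^{-1/2}$ and $\rho\to0$ completes Step 1.

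Choose $\epsilon_N\to0$ so slowly that Step 1 remains true, and let $\cT$ be a finite $N^{-1}$-net of $\cT(\epsilon_N)$. Uniformly on $\cT$, $\|v\|^2\to\Delta$ and $v\cdot m\to0$. By concentration, $\max_\cT\hat H\ge N(V-o(1))$ with high probability.

\medskip\noindent\emph{Step 2. For every $J$ and all sufficiently small $e>0$,}
\begin{equation}\label{tail}
\limsup_N N^{-1}\log\Prob\big(\max_\cT\hat H\ge N(V+e)\big)\le-Je^2 .
\end{equation}

Let $\Lambda(w)=\inf_y[\Phi(q'-,y)-wy]$, a continuous function on $[-1,1]$. Put
\[
\mu_t=\int_t^{q'}\xi''\gamma\,ds,\qquad y_i=x_i+\mu_qm_i,\qquad \psi_i(v)=\Lambda(m_i+v)+y_iv .
\]
The $y_i$ are a continuous function of the $m_i$ and are uniformly square integrable. Since $M$ is a martingale, $N^{-1}\sum_i\psi_i(v_i)\to\E\Lambda(M_{q'})$ uniformly on $\cT$.

By convex duality, $\sup_v[zv+\psi_i(v)]=\Phi(q'-,z+y_i)-m_i(z+y_i)$. The solution of \eqref{pde} on $I_l$ with this final datum is
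\[
\Phi(t,z+y_i-m_i\mu_t)-m_i(z+y_i)+\tfrac12m_i^2\mu_t .
\]
At $t=q$ and $z=0$ it equals $\Phi(q,x_i)-m_ix_i-\frac12m_i^2\mu_q$.

Now apply \eqref{guerra} with $n=1$ and $\Pi(r)=r$ on $[0,\Delta]$, after rounding $m+\cT$ to a grid of mesh $b^{-2}$. Let $N\to\infty$, then $b\to\infty$, and then let $\zeta\ge\lambda$ converge in $L^1$ to $\max(\gamma(q+\cdot),\lambda)$. After subtracting the contribution of the $\psi_i$, the bound per site is at most
\[
\E[\Phi(q,X_q)-M_qX_q]-\E\Lambda(M_{q'})-\frac12\int_{I_l}t\xi''\gamma\,dt+C\int_{I_l}(\lambda-\gamma)_+dt .
\]
The process $\Phi(t,X_t)-M_tX_t$ has drift $-\xi''(A+\frac12\gamma M^2)$, and it tends to $\Lambda(M_{q'})$ as $t\uparrow q'$. So the first three terms sum to $V+\frac12\int G_l\,d\gamma_l=V$. The last term is $o(\lambda)$ as $\lambda\to0$, because $q$ lies in the support of $d\gamma_l$.

The rounding is harmless on the event \eqref{lip} for $\hat H$. By Markov's inequality, the left side of \eqref{tail} is at most $\max(-\lambda e+o(\lambda^2),-1)$. Take $\lambda=2Je$.

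\medskip\noindent\emph{Step 3. For every $k_1$ and $0<\delta_1<\Delta$, with high probability there are $v^1,\dots,v^{k_1}\in\cT$ with $\hat H(v^j)\ge N(V-\delta_1)$ and $|v^i\cdot v^j|\le\delta_1$ for $i\ne j$.}

This is a multiple peaks property in the sense of \cite{Cha,CHL}. Suppose that it fails with probability bounded below along a subsequence. Write $\hat H=\sqrt{1-\eta}\,H_0+\sqrt\eta\,H_1$ with independent copies. Fix $\eta$ so small that $|\hat H-H_0|\le N\delta_1/2$ on $\cT$ with high probability.

On the event that the property fails for $H_0$, choose from $H_0$ a maximal family $(z^j)$ with the stated energies and overlaps. It has fewer than $k_1$ members. With high probability the maximiser $v$ of $\hat H$ has $H_0(v)\ge N(V-\delta_1)$. By maximality, $|v\cdot z^j|>\delta_1$ for some $j$.

Let $p$ be the lowest degree in $\xi_q$, which is even. Add to $H_1$ the function $\theta N\sum_j(v\cdot z^j)^p$ of $v$. Given $H_0$, this is a deterministic shift with squared Cameron--Martin norm at most $Ck_1^2\theta^2N$. After the shift, the maximum of $\hat H$ exceeds $N(V+\frac12\sqrt\eta\,\theta\delta_1^p)$ with probability bounded below. Changing measure back with the Cauchy--Schwarz inequality gives
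\[
\Prob\big(\max_\cT\hat H\ge N(V+\tfrac12\sqrt\eta\,\theta\delta_1^p)\big)\ge\exp\big(-Ck_1^2\theta^2N-O(1)\big).
\]
For small $\theta$ this contradicts \eqref{tail}.

\medskip\noindent\emph{Step 4. Uniformity in the centre.}

We follow Subag's uniform concentration argument \cite{Su}. Projecting $\cT$ onto $m^\perp$ moves its points by $o(1)$, so Step 3 applies to $H^m$. Let $U_m$ be the maximum of $k_1^{-1}\sum_jH^m(v^j)$ over $k_1$-tuples of projected points with mutual overlaps at most $2\delta_1$ in absolute value. Each such average has variance at most $CN(k_1^{-1}+\delta_1)$. For $\delta_1\le\delta/2$, Gaussian concentration gives
\[
\Prob\big(U_m\le N(V-\delta)\big)\le\exp\Big(-\frac{N\delta^2}{C(k_1^{-1}+\delta_1)}\Big).
\]
The coordinate permutations of $m$ have a $\delta$-net of size at most $(C/\delta)^N$. For large $k_1$ and small $\delta_1$, with high probability $U_{\bar m}\ge N(V-\delta)$ at every net point $\bar m$.

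The Gram matrix of an optimal tuple shows that, for any $z$,
\begin{equation}\label{gram}
k_1^{-1}\sum_j(v^j\cdot z)^2\le C(k_1^{-1}+\delta_1)\|z\|^2 .
\end{equation}
Increase $k_1$ and decrease $\delta_1$ further if necessary. Then all but a fraction $\delta$ of the $v^j$ have overlap at most $\delta$ in absolute value with each of $z^1,\dots,z^k$ and $\nabla H(\bar m)$. By \eqref{lip}, one of these has $H^{\bar m}(v^j)\ge N(V-C\delta)$. Every centre allowed in the statement is within $3\delta$ of some $\bar m$. Undo the projection and take $m'=\bar m+v^j$.
\end{proof}

\subsection{The lower bound: the whole tree}

We finish the proof of Theorem \ref{T1}. Start from $m=0$ and apply Proposition \ref{level} once for each edge of the tree, taking all earlier increments as the $z^j$. Up to errors $O(\delta)$, the increments are mutually orthogonal, a node at level $q_l$ has empirical law that of $M_{q_l}$, and its energy per spin is at least $V_0+\dots+V_{l-1}$.

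If $\beta=\infty$ we continue to level $1$. Since $M_1=\pm1$, rounding the leaves to the hypercube changes energies and overlaps by $O(\delta)$. By \eqref{value}, \emph{every} leaf has energy at least $N(\sP(Q)-O(\delta))$. We may also branch at $m=0$ and repeat leaves. Therefore:
\begin{equation}\label{occ}
\text{every pattern with entries in $Q\cup\{0,1\}$ occurs at every }E<\sP(Q).
\end{equation}
In particular $F(Q,R)\ge\sP(Q)$.

If $\beta<\infty$ we stop at $q=q_K$ and use the generalised TAP theorem \cite{CPS}. For a centre $m$, sum $\exp\beta\sum_j(H(\sigma^j)-H(m))$ over $k$-tuples whose overlaps with $m$ and with each other are close to $\|m\|^2$. For large $k$ and small tolerances, $(\beta kN)^{-1}$ times the logarithm of this sum is arbitrarily close to $\mathrm{TAP}(\operatorname{emp}(m))$, with high probability and uniformly in $m$. The functional $\mathrm{TAP}$ is continuous, and for $\mu$ with second moment $q$,
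\[
\mathrm{TAP}(\mu)=\inf_{\gamma'}\Big\{\int\inf_y[\Phi_{\gamma'}(q,y)-wy]\,\mu(dw)-\frac12\int_q^1t\xi''\gamma'\,dt\Big\},
\]
where $\gamma':[q,1)\to[0,\beta]$ is nondecreasing.

Take $\mu=\operatorname{law}M_q$. Lemma \ref{mart}, applied on $[q,1]$ to $M$ conditionally on time $q$, bounds the expression in braces below by
\[
V_K+\beta^{-1}\E S(M_1)+\tfrac12\int G_K\,d\gamma'_K .
\]
The first order condition \eqref{fub} says that this is smallest at $\gamma'=\gamma$. By \eqref{value}, each centre therefore carries $k$-tuples with free energy at least $\sP(Q)-O(\delta)$ per replica.

Take $k=jR_K$ and choose one $k$-tuple at each centre. Split each tuple at random into $j$ blocks of size $R_K$, which gives $j$ candidate trees. By \eqref{gram}, for some splitting at least $j'=\lceil(1-\delta)j\rceil$ of them lie in $\mathcal C_{C\delta}$. The number of splittings does not depend on $N$, and each remaining replica contributes a factor at most $e^{CN}$. Hence the partition function $Z$ of $\mathcal C_{C\delta}$ satisfies, with high probability,
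\[
j'\log Z\ge\beta jnN\big(\sP(Q)-O(\delta)\big).
\]
Letting $\delta\to0$ gives $F(Q,R)\ge\sP(Q)$. \qed

\section{The saddle point equations and their meaning for overlap gaps}

\subsection{Stationary levels: proof of Theorem \ref{T2}}

Fix a minimiser $(\gamma,c)$ for $Q$ and a level $q=q_l$. Define
\[
g_l=\chi(q-)-\chi(q)-\frac{c_l}{\xi''(q)} .
\]
Let $Q_h$ be obtained from $Q$ by moving $q$ so that $\xi'(q)$ changes by $h$.

\begin{lemma}\label{move}
As $h\to0$ from either side, $\sP(Q_h)\le\sP(Q)+\frac12hg_l+o(h)$.
\end{lemma}

\begin{proof}
We do not yet know that $\gamma$ is bounded near $q-$, so we translate that part of it rigidly. Work in the clock $\tau=\xi'(t)$ and fix $s$ inside $I_{l-1}$. For $h>0$, insert at $s$ a stretch of length $h$ on which the order parameter is $\gamma(s)$, and delete the first stretch of length $h$ from $I_l$. For $h<0$, delete a stretch of length $|h|$ after $s$, and insert one with value $\gamma(q)$ at the start of $I_l$. The result is admissible for $Q_h$.

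Identify the old and new time axes, and call the new solution $\tilde\Phi$. Put $\varphi=\frac12(\Phi_{xx}+\gamma\Phi_x^2)$. Both modifications occur where the solutions are smooth. Up to uniform errors $o(h)$, they add $-h\varphi(q,\cdot)$ to the datum at $q$, before the jump \eqref{jump} is applied, and $h\varphi(s,\cdot)$ to the datum at $s$.

Let $\tilde X$ follow the optimal control for $\tilde\Phi$, except at negative atoms, where it follows that for $\Phi$. Away from the two modifications, $(\tilde\Phi-\Phi)(t,\tilde X_t)$ is a submartingale. Its drift is $\frac12\gamma(\tilde\Phi_x-\Phi_x)^2$, and by \eqref{jump} it does not decrease at atoms. Using \eqref{stab},
\[
\tilde\Phi(0,0)-\Phi(0,0)\le\tfrac h2\big[\chi(s)+\gamma(s)\Gamma(s)-\chi(q)-\gamma(q)q\big]+o(h).
\]
The change in $\int t\,d\nu$ is
\[
h\Big[\gamma(s)s-\gamma(q)q+\int_s^q\gamma\,dt+\frac{c_l}{\xi''(q)}\Big]+o(h).
\]
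Subtract half of this and use \eqref{star}.
\end{proof}

At a stationary point, Lemma \ref{move} forces $g_l=0$. At a local minimum it also forces $g_l=0$, and then $\sP(Q_h)=\sP(Q)+o(h)$. So local minima are stationary.

\begin{lemma}\label{atom}
If $g_l=0$, then $c_l=0$ and $\gamma(q-)<\infty$.
\end{lemma}

\begin{proof}
Since $G_{l-1}\ge0$, there is a sequence $t\uparrow q$ with $\Gamma(t)\ge t$. Put $h=\xi'(q)-\xi'(t)$, $\bar W=W_q-W_t$ and $\bar M=M_q-M_t$. Along this sequence,
\begin{equation}\label{inc}
\E\bar M^2\le h/\xi''(q)+o(h),\qquad \E\bar M\bar W=h\chi(q-)+o(h).
\end{equation}
The variable $Y=X_t+\nu((t,q])M_t$ is known at time $t$. Since $\nu((t,q))\to0$,
\[
X_q-Y=\bar W+c_l\bar M+o(\sqrt h)\quad\text{in }L^2 .
\]
The function $\Phi(q,\cdot)$ is smooth with bounded derivatives. So, with $a=\Phi_{xx}(q,Y)$,
\[
M_q=\Phi_x(q,Y)+a\,(X_q-Y)+O(|X_q-Y|^{3/2}).
\]
Multiply by $\bar W$ and take expectations. By H\"older's inequality the error term contributes $O(h^{5/4})$. Hence
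\[
h\chi(q-)=h\chi(q)+c_l\,\E[a\bar W\bar M]+o(h).
\]

Suppose $c_l\ne0$. Then $g_l=0$ gives $\E[a\bar W\bar M]=h/\xi''(q)+o(h)$. By Proposition \ref{kkt}(c), $\E(a\bar W)^2\le h/\xi''(q)+o(h)$. Together with \eqref{inc}, these imply $\E(\bar M-a\bar W)^2=o(h)$. So $\E\bar M\bar W=h\chi(q)+o(h)$, that is, $\chi(q-)=\chi(q)$. But then $g_l=0$ says $c_l=0$, a contradiction.

Thus $c_l=0$ and $\chi(q-)=\chi(q)>0$, and the final datum of $I_{l-1}$ is smooth. The maximum principle, applied first to bounded approximations of $\gamma$, bounds $\sup_x\Phi_{xx}$ and $\sup_x|\Phi_{xxx}|$ by the backward solutions of
\[
-a_2'=\xi''\gamma\,a_2^2,\qquad -a_3'=3\xi''\gamma\,a_2a_3 .
\]
Since $\gamma$ is integrable, both are bounded near $q-$. Also $\E A_t^3\ge\chi(q)^3>0$ there. If $\gamma(q-)=\infty$, then \eqref{ito} makes $\Gamma$ strictly concave near $q-$. But the support of $d\gamma_{l-1}$ would accumulate at $q$, giving infinitely many solutions of $\Gamma(t)=t$. So $\gamma(q-)<\infty$.
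\end{proof}

Since $\gamma(q_l)>0$ by Proposition \ref{kkt}(c), the ratios $R_l^c$ are finite. For $R_l\ge R_l^c$, Proposition \ref{upper} gives $F(Q,R)\le\cP(\gamma,0)=\sP(Q)$. Theorem \ref{T1} gives the reverse inequality. \qed

\medskip
At a stationary $Q$ we have $\Gamma(t)=t$ wherever $\gamma$ increases or drops. We also have $\int\xi''(\Gamma-t)\,dt=0$ over each plateau of $\gamma$, except a final plateau at height $\beta$. These are the saddle point equations of the unconstrained system, as \cite{BV} anticipated.

\subsection{Trees of a given depth: proof of Theorem \ref{T3}}

Here $\beta=\infty$. We first show that $\inf_{|Q|\le K}\sP(Q)$ is attained. Take a minimising sequence $Q^j$ of constant cardinality whose levels converge to $\bar q_1\le\bar q_2\le\cdots$ in $[0,1]$. Let $Q^*$ be the set of distinct limits lying in $(0,1)$. By \eqref{occ}, the tree with levels $\bar q_l$ and any branching numbers occurs below energy $\sP(Q^*)$.

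Fix a small $\eta>0$. For large $j$ the numbers $r_l=\bar q_l+(q_l^j-\bar q_l)/\eta$ are nondecreasing and lie in $[0,1]$. Resample each site independently with probability $\eta$, as follows. Draw a uniform $U$, group together the leaves $u,v$ with $U\le r_{\ell(u,v)}$, and give each group an independent random sign. The new tree has levels $Q^j$, and by \eqref{lip} its energies per spin change by $O(\sqrt\eta)$. Theorem \ref{T1} gives $\sP(Q^j)\ge\sP(Q^*)-C\sqrt\eta$. So $Q^*$ is a minimiser.

By Theorem \ref{T2}, $\sP(Q^*)=\cP(\gamma,0)$ for some $\gamma\in\cU(Q^*)$. Hence $E_K\le\sP(Q^*)$. The reverse inequality is immediate, and (i) follows.

The first half of (ii) is \eqref{occ}. For the second half, take the tree with levels $Q^*$ and $R_l=\lceil R_l^c\rceil$. Its maximal average energy is $E_K$ by Theorem \ref{T2}, and Gaussian concentration makes it forbidden above $E_K$.

In (iii), $E_K\downarrow\ALG$ because each step function belongs to some $\cU(Q)$, and step functions are $L^1$-dense in each $\cU(Q)$. Suppose $E_{K+1}=E_K$, and keep $Q^*$ and $\gamma$ as above. By (i), $(\gamma,0)$ attains $\sP(Q^*\cup\{t\})$ for every $t\in(0,1)$. Proposition \ref{kkt}(a) then gives $\Gamma(t)=t$ for all $t$. This has two consequences.

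First, $\Gamma''=0$ in \eqref{ito} gives
\[
\gamma=\frac{\xi'''\,\E A^2+(\xi'')^2\,\E\Phi_{xxx}^2}{2(\xi'')^2\,\E A^3}.
\]
The right side is continuous on $(0,1)$, because $c=0$ and $\gamma$ is locally bounded. So $\gamma$ has no drops, and $\cP(\gamma,0)\ge\OPT$. Second, Lemma \ref{mart} gives $\cP(\gamma',0)\ge\E M_1W_1=\cP(\gamma,0)$ for every nonnegative step function $\gamma'$. Together these show $\ALG=\OPT$.

Finally, if $\ALG=\OPT$ then $E_1=E_0$, so $\Gamma(t)\equiv t$ by the same argument. This is impossible when $\xi''(0)=0$, since then $\Gamma'(0)=0$. \qed

\subsection{When the tree is visible at equilibrium}

Baviera and Virasoro noticed that in $p$-spin like systems the best state of the best cluster is not the best state overall. We can say exactly when a widely branching tree loses free energy. Let $\gamma^*$ be the ordinary Parisi minimiser, and let $G^*$ be its function $G_0$ for $K=0$.

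\begin{corollary}
For $0<\beta\le\infty$, we have $\sP(Q)=\sP(\emptyset)$ if and only if every $q_l$ minimises $G^*$ on $[0,1]$.
\end{corollary}

\begin{proof}
Regard $(\gamma^*,0)$ as an order parameter for $Q$, so that $G_l=G^*-G^*(q_{l+1})$. If it attains $\sP(Q)$, Proposition \ref{kkt} shows that each $q_l$ minimises $G_l$, with $G_l(q_l)=0$ for $l<K$. So the values $G^*(q_l)$ all equal $\min G^*$.

Conversely, suppose each $q_l$ minimises $G^*$. Then $\Gamma(q_l)=q_l$, and $G_l\ge0$ for $l<K$. By \eqref{fub}, every $\nu'$ admissible for $Q$ has $\int(\Gamma-t)\,d\nu'\ge\int G^*d\gamma'_K$. This is at least $\int G^*d\gamma^*$ by the first order condition for $\gamma^*$. Lemma \ref{mart} gives $\cP(\nu')\ge\cP(\gamma^*,0)$.
\end{proof}

\section{Conclusions and future program}

For even mixed Ising models without a field, a decreasing Parisi function that minimises $\cP$ at stationary levels gives an actual free energy. It is that of a finite tree of real replicas which branches where the function drops, and the ratio of each drop is a sufficient branching number. At zero temperature the ground state energy and the algorithmic threshold are the two ends of one sequence of variational problems, indexed by the number of drops. Each term is the exact threshold of an overlap gap property.

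Several parts of the program of \cite{BV} remain open.
\begin{itemize}
\item For $R_l<R_l^c$ we know only that $F(Q,R)$ lies between $\sP(Q)$ and the bound of Proposition \ref{upper}. We have not shown that the ratios $R_l^c$ are necessary. In this regime the replica computation predicts that rare clusters of lower energy take over.
\item We have shown that the ultrametric ansatz gives the correct value. We have not shown that all triangles formed by several samples from the constrained Gibbs measure are ultrametric.
\item Odd interactions are excluded because \eqref{guerra} needs convexity, and we have not treated external fields.
\item The rate at which $E_K$ approaches $\ALG$ is unknown. It should depend on the regularity of the limiting non-monotone order parameter.
\end{itemize}

\end{document}
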